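# A Short Convergence Analysis of Reflected Gradient Langevin Dynamics on Non-Convex Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Sato, Takeda, Kawai and Suzuki stated a bound on the optimization error of reflected gradient Langevin dynamics (RGLD) in terms of the spectral gap $\lambda_*$. Their argument rests on third-order estimates for a Poisson equation, obtained by differentiating a reflected diffusion. We give a proof that uses no diffusion and only one first-order estimate: an explicit regularization turns a principal eigenfunction into a Lyapunov function for the algorithm. The bound as originally stated is false for short runs. We prove it, in a stronger form, once the number of iterations exceeds a constant times $\beta/(\lambda_*\eta)$, where $\beta$ is the inverse temperature and $\eta$ the step size. We show that this threshold has the optimal order. The complexity $\tilde O(d^3\lambda_*^{-3}\epsilon^{-3})$ for an $\epsilon$-optimal solution follows, for projection as well as for reflection.

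## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^d} f(x)\quad\text{s.t.}\quad x\in K, \tag{1}$$

where $K$ is a compact domain with smooth boundary and neither $f$ nor $K$ need be convex. RGLD takes a gradient step, adds Rademacher noise, and reflects the result back into $K$. The main theorem of Sato et al. (2022, Theorem 3.4) asserts that its iterates satisfy

$$\mathbb E\Big[\min_{k\in[N]}f(X_k)\Big]-\min_K f\le C\left(\frac1{\lambda_*N\eta}+\frac{\sqrt\eta\,\big(\beta\sqrt\eta+(\beta\eta+d)^{3/2}\big)}{\lambda_*}+\frac d\beta\log\beta\right), \tag{2}$$

with $C$ independent of $\lambda_*,N,\eta,\beta,d$.

Their argument, the only one we know of, expands the solution of a Neumann Poisson equation to third order along the iterates. To bound the derivatives it uses the Skorokhod problem, three derivative flows of the reflected diffusion, the Bismut–Elworthy–Li formula, uniform ergodicity and an extension theorem.

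| | Running time | Discretization error | Derivatives estimated |
|---|---|---|---|
| Sato et al. (2022), as stated | error term $1/(\lambda_*N\eta)$ | $\big(\beta\eta+(\beta\eta+d)^{3/2}\sqrt\eta\big)/\lambda_*$ | three |
| This work | no error term once $\lambda_*N\eta\ge C_0\beta$ | $(\beta\eta+d\sqrt\eta)/\lambda_*$ | one |

Table 1: The two analyses of RGLD. Both bounds also contain a Gibbs term of order $(d/\beta)\log\beta$.

**Our Contributions** We replace this machinery by a direct hitting-time argument. From the theory of elliptic equations we import only the existence of a smooth positive principal eigenfunction, a qualitative fact that carries no constants. Every estimate is proved here by calculus.

Inequality (2) cannot be proved verbatim, because it is false. It fails for $f(x)=x$ on an interval, even at times with $\lambda_*N\eta\ge\beta/8$ (Section 4). We prove a stronger inequality whenever $\lambda_*N\eta\ge C_0\beta$. It follows that (2) holds for every $N$ once the numerator $1$ of its first term is replaced by $\beta$, and no numerator of smaller order suffices. For $\beta<2$ we also read $\log\beta$ as $\log(2+\beta)$, since the right-hand side of (2) can be negative when $\beta<1$.

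**Related Works on GLD** Raginsky et al. (2017) gave non-asymptotic guarantees for global optimization by gradient Langevin dynamics (GLD). In the recent unconstrained analysis of Naldi et al. (2026), the initial relative entropy is bounded by a multiple of $\beta$, which agrees with our threshold. Bubeck et al. (2018) and Lamperski (2021) treated convex constraints by projection. The Poisson-equation argument for RGLD builds on Leimkuhler et al. (2020). Ni et al. (2026) obtained Wasserstein bounds for the projected algorithm on non-convex domains. Their general result uses a regularization estimate of Sato et al., and its constants depend on $\beta$.

Hitting times of Langevin algorithms were studied by Zhang et al. (2017). The closest strategy to ours is that of Chen et al. (2024) for unconstrained problems. They take a Lyapunov function supplied by the Poincaré inequality (Cattiaux et al., 2013) and assume bounds on its derivatives. We obtain the required smoothness by construction.

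Our tools have classical origins. Inf-convolution is standard for viscosity solutions (Lasry and Lions, 1986; Crandall et al., 1992). The exponential weight that handles a non-convex boundary is due to Lions and Sznitman (1984). Mollifying a supersolution that tolerates small shifts is the method of Krylov (2000); see also Barles and Jakobsen (2007). The gradient estimate is Bernstein's argument, as used by Li and Yau (1986) and, for non-convex boundaries, by Wang (1997). The volume bound for the Gibbs measure follows Raginsky et al. (2017) and Lamperski (2021).

## 2 The Algorithm: RGLD

**Notation** We write $[N]=\{0,\dots,N-1\}$, $K^\circ$ for the interior of $K$, and $B(x,\delta)$ for an open ball. Higher derivatives are measured in operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The nearest point of $K$ to $x$ is $\mathcal P_K(x)$, and $\mathcal R_K(x)=2\mathcal P_K(x)-x$. The symbol $\tilde O$ hides logarithmic factors, whereas $O$ does not.

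**Algorithm 2.1** (RGLD; Sato et al., 2022). Fix $X_0\in K$ and $\eta,\beta>0$, and put $\sigma=\sqrt{2\eta/\beta}$. Iterate

$$X'_{k+1}=X_k-\eta\nabla f(X_k)+\sigma\xi_{k+1},\qquad X_{k+1}=\mathcal R_K(X'_{k+1}),$$

where the $\xi_k$ are independent and uniform on $\{-1,1\}^d$.

As in the original work, the iterates are understood to be well defined and to lie in $K$. The proof verifies this outside the range where the error bound is trivial.

Let $\pi$ be the probability measure on $K$ with density proportional to $e^{-\beta f}$, and let $\mathcal A=\beta^{-1}\Delta-\langle\nabla f,\nabla\,\cdot\,\rangle$. The spectral gap is the first nonzero Neumann eigenvalue of $-\mathcal A$:

$$\lambda_*=\inf_{\phi\in W^{1,2}(K^\circ),\ \phi\text{ non-constant}}\frac{\int\|\nabla\phi\|^2\,d\pi}{\beta\operatorname{Var}_\pi\phi}. \tag{3}$$

## 3 Convergence Analysis

We state the theorem and reduce it to three lemmas, which are proved in Appendices A–C.

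### 3.1 Assumptions

The hypotheses are those of Sato et al. (2022), without their conditions on oracles.

**Assumption 3.1** (Conditions on $K$). The set $K$ is the closure of a connected open set with $C^4$ boundary, and it lies in the closed ball of radius $R$ about the origin.

**Assumption 3.2** (Conditions on $f$). The function $f:\mathbb R^d\to\mathbb R$ is of class $C^4$.

These assumptions provide the following data.

- Numbers $G$ and $M$ bounding $\|\nabla f\|$ and $\|D^2f\|$ on the ball of radius $R$.
- A number $D$ such that any two points of $K$ are joined in $K$ by a path of length at most $D$.
- A radius $r>0$ such that every point of $K$ lies in a closed ball of radius $r$ contained in $K$, and $\mathcal R_K(x)$ is a well-defined point of $K$ whenever $\operatorname{dist}(x,K)\le r$.
- A function $b\in C^3(\mathbb R^d)$, bounded together with its derivatives, such that $b\le0$ on $K$ and $b=0$ on $\partial K$. Its gradient $n:=\nabla b$ satisfies $\|n\|\le1$ and is the outer unit normal on $\partial K$. One obtains $b$ by truncating the signed distance to $\partial K$ (Gilbarg and Trudinger, 1983, Lemma 14.16).

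The positive constants $c,C,C_0,C_1$, and those implicit in $O(\cdot)$, depend only on $R,G,M,D,r$ and the bounds on $b$ and its first three derivatives. They have no further dependence on $d$.

### 3.2 Main Result: Convergence Rate of RGLD

**Theorem 3.3** (Main Theorem). *Under Assumptions 3.1 and 3.2, for all $\beta,\eta>0$, all $X_0\in K$ and all $N\ge C_0\beta/(\lambda_*\eta)$,*

$$\mathbb E\Big[\min_{k\in[N]}f(X_k)\Big]-\min_K f\le C\left(\frac{\beta\eta+d\sqrt\eta}{\lambda_*}+\frac d\beta\log(2+\beta)\right). \tag{4}$$

*Consequently, for every $N\ge1$,*

$$\mathbb E\Big[\min_{k\in[N]}f(X_k)\Big]-\min_K f\le C\left(\frac{\beta}{\lambda_*N\eta}+\frac{\beta\eta+d\sqrt\eta}{\lambda_*}+\frac d\beta\log(2+\beta)\right). \tag{5}$$

*In particular, for any $\epsilon>0$ the error is at most $\epsilon+C(d/\beta)\log(2+\beta)$ if*

$$\eta\le c\min\left\{\frac{\lambda_*^2\epsilon^2}{d^2},\frac{\lambda_*\epsilon}{\beta}\right\},\qquad N\ge\frac{C_0\beta}{\lambda_*\eta}.$$

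Since $d\le(\beta\eta+d)^{3/2}$, the discretization term is no larger than that of (2). An $\epsilon$-optimal solution is obtained with a suitable $\beta=\tilde O(d/\epsilon)$ and the largest step size allowed above. In the regime $\lambda_*\le1$ used by Sato et al. (2022, Appendix A), this takes

$$N=O\big(\beta d^2\lambda_*^{-3}\epsilon^{-2}+\beta^2\lambda_*^{-2}\epsilon^{-1}\big)=\tilde O\big(d^3\lambda_*^{-3}\epsilon^{-3}\big)$$

iterations, which is the rate they announce.

**Remark 3.4.** The theorem and its proof remain valid with $\mathcal P_K$ in place of $\mathcal R_K$ in Algorithm 2.1. The second-order cancellation produced by reflection is therefore not needed for this rate.

### 3.3 Proof of Theorem 3.3

Write $\lambda=\lambda_*$ and normalize $\min_Kf=0$, so that $0\le f\le2GR$ on $K$. For a large constant $L\ge16$, depending only on the data of Section 3.1, put

$$\theta=L\left(\frac{\beta\eta+d\sqrt\eta}{\lambda}+\frac d\beta\log(2+\beta)\right).$$

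If $\theta>1$, then (4) is trivial. **From now on, and in the appendices, we assume $\theta\le1$.** Then

$$\frac d{\beta\theta}\le\frac2L,\qquad\frac{\beta\eta}{\lambda\theta}\le\frac1L,\qquad\frac{d\sqrt\eta}{\lambda}\le\frac1L, \tag{6}$$

and in particular $1\le d\le\beta\theta\le\beta$. The theorem follows from the existence of a Lyapunov function.

**Lemma 3.5.** *If $L$ is large enough, then RGLD is well defined and there is a continuous function $u:K\to[1,e^{C_1/\theta}]$ such that*

$$\mathbb E[u(X_{k+1})\mid X_k=x_0]\le e^{-\lambda\eta/(16\beta\theta)}\,u(x_0)\qquad\text{whenever }f(x_0)>3\theta.$$

Let $\tau=\inf\{k:f(X_k)\le3\theta\}$. By the lemma, $\mathbb E[u(X_k)\mathbf 1_{\tau\ge k}]$ contracts by the factor $e^{-\lambda\eta/(16\beta\theta)}$ at each step. Take $C_0=16(C_1+1)$. For $N\ge C_0\beta/(\lambda\eta)$ we get

$$\mathbb P(\tau\ge N)\le\exp\left(\frac{C_1}\theta-\frac{\lambda N\eta}{16\beta\theta}\right)\le e^{-1/\theta}\le\theta.$$

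Hence $\mathbb E[\min_{k\in[N]}f(X_k)]\le3\theta+2GR\,\theta$, which is (4). For smaller $N$ the error is at most $2GR\le2GRC_0\beta/(\lambda N\eta)$, which gives (5). The last assertion follows by substitution in (4). ∎

### 3.4 Strategy for Proving Lemma 3.5

We first use the spectral gap to find a strict supersolution away from the set where $f$ is small.

**Lemma 3.6.** *If $L$ is large enough, then $\lambda\le C\beta$, and there is $w\in C^2(K)$ with*

$$0\le w\le C\beta,\qquad\|\nabla w\|\le C\beta,\qquad\langle\nabla w,n\rangle=0\ \text{ on }\partial K,$$

*such that $m:=\mathcal Aw+\beta^{-1}\|\nabla w\|^2$ satisfies $m\le\lambda/4$ on $K$ and $m\le-\lambda/4$ where $f\ge2\theta$.*

The term $\beta^{-1}\|\nabla w\|^2$ is what lets us avoid higher derivatives. By Young's inequality it absorbs errors that are linear in the gradient.

Next we make these properties survive displacements of size

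$$\delta=\alpha^2\min\{\theta,\sqrt{\lambda/\beta}\},$$

where $\alpha\in(0,1)$ is a small constant. We fix $\alpha$ first and $L$ afterwards. The constants $c,C$ in Lemmas 3.6 and 3.7 and in the appendices depend on neither.

**Lemma 3.7.** *If $\alpha$ is small enough and $L$ is as in Lemma 3.6, there is a function $g:\mathbb R^d\to\mathbb R$ with the following properties. It is the pointwise minimum of a family of functions that is bounded in $C^2$ on every ball. For each $x_0\in K$ and $x\in B(x_0,\delta)$ we have $0\le g(x)\le C\beta$, and there is a $C^2$ function $\psi\ge g$ near $x$, with $\psi(x)=g(x)$, such that*

1. *$\|\nabla\psi(x)\|\le C\beta$;*
2. *if $x_0\in\partial K$, then $\langle\nabla\psi(x),n(x_0)\rangle\ge0$;*
3. *if $f(x_0)>3\theta$, then*

$$\frac1\beta\Delta\psi(x)-\langle\nabla f(x_0),\nabla\psi(x)\rangle+\frac1{4\beta}\|\nabla\psi(x)\|^2\le-\frac\lambda8. \tag{7}$$

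In this lemma the drift and the normal are frozen at $x_0$, so both inequalities can be averaged over $x$. We take $u$ to be a mollification of $e^{g/(\beta\theta)}$. Property 2 shows that reflection cannot increase $u$. Property 3 shows that the noisy gradient step decreases it on average.

## 4 Examples: Necessity of the Threshold

These examples are not used in the proof. In both, $d=1$, $X_0=0$, $N=\beta^2$ and $\eta=T/\beta^2$, where $T$ is fixed and $\beta\to\infty$ through the integers. The gap will stay bounded away from zero, so the last two terms of (2) tend to zero.

### 4.1 A Linear Objective

Let $K=[-1,1]$, $f(x)=x$ and $T=1/2$. If $\phi(-1)=0$, integration by parts gives

$$0\le\int\Big(\phi'-\frac\beta2\phi\Big)^2d\pi\le\int\phi'^2\,d\pi-\frac{\beta^2}4\int\phi^2\,d\pi.$$

The quotient in (3) is unchanged by adding a constant to $\phi$, so $\lambda_*\ge\beta/4$. Thus $\lambda_*N\eta\ge\beta/8$, and the right-hand side of (2) tends to zero.

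Since $N\sigma^2=1/\beta$, Kolmogorov's inequality shows that $|\sigma(\xi_1+\dots+\xi_k)|<1/4$ for all $k\le N$ with probability at least $1-16/\beta$. On this event no reflection occurs and $X_k\ge-3/4$ throughout. The left-hand side of (2) is therefore at least $(1-16/\beta)/4$.

Hence (2) is false. Moreover, $\beta$ cannot be replaced by $o(\beta)$ in the threshold for (4) or in the first numerator of (5). The step that fails in Sato et al. (2022) is the use of their Lemma C.4, an ergodicity bound $Ce^{-\lambda_*t}$ in the supremum norm, with a prefactor independent of $\beta$.

### 4.2 An Objective with Bounded Spectral Gap

Assuming $\lambda_*\le1$ does not repair (2). Let $K=[0,1]$ and $f(x)=-x^2/4$. If $\phi(1)=0$, then

$$0\le\int\Big(\phi'+\frac{\beta x}2\phi\Big)^2d\pi=\int\phi'^2\,d\pi-\frac\beta2\int\phi^2\,d\pi,$$

so $\lambda_*\ge1/2$. The function $\phi=e^{-\beta x^2/4}$ satisfies $\int\phi'^2d\pi\le\frac\beta2\int\phi^2d\pi$ and $(\int\phi\,d\pi)^2=o(\int\phi^2d\pi)$. Hence $\lambda_*\to1/2$, and the right-hand side of (2) tends to $2C/T$.

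Here $|X_k|\le|X'_k|$, so $e^{-k\eta}X_k^2+(N-k)\sigma^2$ is a nonnegative supermartingale for $k\le N$. The maximal inequality gives $\mathbb P(\max_{k\le N}X_k^2\ge1/2)\le4Te^T/\beta$. The left-hand side of (2) is thus at least $1/8-o(1)$, which contradicts (2) for $T>16C$.

## 5 Conclusion and Future Work

The optimization guarantee for RGLD follows from a principal eigenfunction, an inf-convolution and a mollification. It holds after a number of steps of order $\beta/(\lambda_*\eta)$, and in general no sooner. Our argument controls the best iterate, which is the subject of the main theorem. It does not address the time averages that appear in the intermediate lemmas of Sato et al. (2022). Extending it to those averages, to stochastic gradients and to domains with corners is left open.

## A Proof of Lemma 3.6

**The bound $\lambda\le C\beta$.** The set $K$ contains two disjoint open cubes of side $r/\sqrt d$, and one of them has $\pi$-mass at most $1/2$. Let $\phi_0$ be its first Dirichlet eigenfunction, a product of cosines, extended by zero. Then $\int\|\nabla\phi_0\|^2dx\le Cd^2\int\phi_0^2\,dx$. For $\phi=\phi_0e^{\beta f/2}$ we have

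$$\int\|\nabla\phi\|^2d\pi\le C(d^2+\beta^2)\int\phi^2d\pi,\qquad\operatorname{Var}_\pi\phi\ge\frac12\int\phi^2d\pi,$$

the latter by Cauchy–Schwarz. Since $d\le\beta$, (3) gives $\lambda\le C\beta$.

**The eigenfunction.** A minimizer of $f$ lies in a closed ball of radius $r/\beta$ contained in $K$, and $f\le2Gr/\beta$ on that ball. Since $\beta\theta\ge Ld\log(2+\beta)$, for large $L$ we have

$$\pi(f>\theta)\le e^{2Gr-\beta\theta}(R\beta/r)^d\le\tfrac14.$$

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $\chi=\zeta(f/\theta)$ and

$$\mu=\sup\left\{\int\Big(\frac\lambda2\chi\phi^2-\frac1\beta\|\nabla\phi\|^2\Big)d\pi\ :\ \int\phi^2d\pi=1\right\}.$$

We use the classical fact that this supremum is attained by a function $h\in C^2(K)\cap C^3(K^\circ)$ that is strictly positive on $K$ and satisfies

$$\mathcal Ah+\tfrac\lambda2\chi h=\mu h\ \text{ in }K,\qquad\langle\nabla h,n\rangle=0\ \text{ on }\partial K.$$

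This follows from the direct method, elliptic regularity and Hopf's lemma; see Gilbarg and Trudinger (1983, Chapters 3, 6 and 8).

If $\int\phi^2d\pi=1$ and $\bar\phi=\int\phi\,d\pi$, then $\phi^2\le2+2(\phi-\bar\phi)^2$. Therefore $\int\chi\phi^2d\pi\le\frac12+2\operatorname{Var}_\pi\phi$, and (3) gives $\mu\le\lambda/4$. Taking $\phi=1$ gives $\mu\ge0$.

Put $w=\log(h/\min_Kh)$. It satisfies the Neumann condition, and $m=\mathcal Ah/h=\mu-\lambda\chi/2$ has the stated upper bounds. Moreover,

$$\Delta w=\beta m+\beta\langle\nabla f,\nabla w\rangle-\|\nabla w\|^2,\qquad|m|\le C\beta,\qquad\|\nabla m\|\le\frac{C\lambda}\theta\le\frac{C\beta^2}d. \tag{8}$$

**The gradient bound.** Let $Q=\|\nabla w\|^2$. On $\partial K$, differentiating $\langle\nabla w,n\rangle=0$ along the tangent vector $\nabla w$ gives

$$\langle\nabla Q,n\rangle=-2D^2b(\nabla w,\nabla w).$$

Put $a_0=1+2\sup\|D^2b\|$. The outer normal derivative of $e^{-a_0b}Q$ is then negative wherever $Q>0$. Unless $Q\equiv0$, this function therefore attains its maximum at an interior point. At that point $\nabla Q=a_0Qn$ and $\Delta Q\le CdQ$.

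Write $P=\sqrt Q$ at this point. The identity $\frac12\Delta Q=\|D^2w\|_F^2+\langle\nabla w,\nabla\Delta w\rangle$ and (8) give

$$\begin{aligned}\|D^2w\|_F^2&=\tfrac12\Delta Q-\beta\langle\nabla m,\nabla w\rangle-\beta D^2f(\nabla w,\nabla w)+\big\langle\nabla w-\tfrac\beta2\nabla f,\nabla Q\big\rangle\\&\le C\big(\beta^3P/d+\beta P^2+P^3\big).\end{aligned}$$

Since $d\le\beta$, we get $(\Delta w)^2\le d\|D^2w\|_F^2\le C\beta(P+\beta)^3$. By (8) again,

$$P^2\le|\Delta w|+C\beta(P+\beta)\le C\beta^{1/2}(P+\beta)^{3/2},$$

so $P\le C\beta$. As $b$ is bounded, $\|\nabla w\|\le C\beta$ on all of $K$. Integrating along paths of length at most $D$ gives $0\le w\le C\beta$. ∎

## B Proof of Lemma 3.7

Put $\Lambda=\alpha\lambda/\delta^2$, so that $\Lambda\ge\beta/\alpha^3$. For $x,y\in\mathbb R^d$ and $|t|\le\delta$, let

$$z=x-y-t\,n(y),\qquad s=\|z\|^2+\delta^2,\qquad\omega=e^{a(b(x)+b(y))},\qquad V(x,y,t)=\omega s,$$

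where the constant $a$ is chosen in Step 1. Define

$$g(x)=\min_{y\in K,\ |t|\le\delta}\big\{w(y)+\Lambda V(x,y,t)\big\}.$$

The free shift $t$ along the normal spreads the Neumann condition over a layer of width $\delta$. As functions of $x$, the expressions in braces are bounded in $C^2$ on every ball.

Fix $x_0\in K$, $x\in B(x_0,\delta)$ and a minimizer $(y,t)$. Both $\|x-y\|$ and $\|x_0-y\|$ are at most $\|z\|+2\delta\le3\sqrt s$.

**Step 1: the boundary.** In this step the implicit constants depend only on $b$. Optimality in $t$ gives $\langle z,n(y)\rangle\le0$ unless $t=\delta$, and $\langle z,n(y)\rangle\ge0$ unless $t=-\delta$. Taylor's formula gives

$$\langle z,n(y)\rangle=b(x)-b(y)-t\|n(y)\|^2+O(s). \tag{9}$$

Suppose $y\in\partial K$. Then $b(y)=0$, $\|n(y)\|=1$ and $b(x)\le\delta$. Using (9) when $t=\delta$, we find $\langle z,n(y)\rangle\le O(s)$ in all cases. Hence

$$\langle\nabla_yV,n(y)\rangle=\omega\Big(as-2\big\langle z,\,n(y)+tD^2b(y)\,n(y)\big\rangle\Big)\ge\omega s\,\big(a-O(1)\big).$$

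Suppose $x_0\in\partial K$. Then $b(x)\ge-\delta$, $b(y)\le0$ and $n(y)=n(x_0)+O(\sqrt s)$. Using (9) when $t=-\delta$, we find $\langle z,n(y)\rangle\ge-O(s)$ in all cases, and so $\langle z,n(x_0)\rangle\ge-O(s)$. For small $\alpha$ we also have $\langle n(x),n(x_0)\rangle\ge1/2$. Hence

$$\langle\nabla_xV,n(x_0)\rangle=\omega\,\big\langle2z+as\,n(x),\,n(x_0)\big\rangle\ge\omega s\,\big(a/2-O(1)\big).$$

Fix $a$ so that both lower bounds are positive. The first bound and the Neumann condition show that $y\notin\partial K$, since otherwise moving $y$ inward would decrease $w+\Lambda V$. Therefore $\nabla w(y)+\Lambda\nabla_yV=0$.

**Step 2: the test function.** Comparing $(y,t)$ with $(x_0,0)$, and using $\Lambda\delta^2=\alpha\lambda\le C\beta$, gives

$$0\le g(x)\le C\beta,\qquad\Lambda s\le C\beta. \tag{10}$$

In particular $s\le C$. Since $y$ is an interior point, for small $v$ we can define

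$$\psi(x+v)=w(y+v)+\Lambda V(x+v,y+v,t).$$

Then $\psi\ge g$ near $x$, with equality at $x$. Under this joint translation the first two derivatives of $z$ are $O(\delta)$ and those of $\omega$ are $O(1)$. Those of $V$ at $v=0$ are therefore $O(s)$. Consequently,

$$\nabla\psi(x)=\nabla w(y)+O(\Lambda s),\qquad\Delta\psi(x)=\Delta w(y)+O(d\Lambda s). \tag{11}$$

The first-order condition at $y$ also gives

$$\nabla\psi(x)=\Lambda\nabla_xV=2\Lambda\omega z+O(\Lambda s). \tag{12}$$

Property 1 follows from (10) and (11). Property 2 follows from (12) and Step 1.

**Step 3: the differential inequality.** By (12), $\|\nabla\psi(x)\|\le C\Lambda\sqrt s$. Together with $\nabla f(x_0)=\nabla f(y)+O(\sqrt s)$ and (11), this yields

$$\langle\nabla f(x_0),\nabla\psi(x)\rangle=\langle\nabla f(y),\nabla w(y)\rangle+O(\Lambda s).$$

Bounding $\frac12\|\nabla\psi\|^2$ from above by (11) and $\frac14\|\nabla\psi\|^2$ from below by (12), and subtracting, we get

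$$\tfrac14\|\nabla\psi(x)\|^2\le\|\nabla w(y)\|^2-c\Lambda^2\|z\|^2+C\Lambda^2s^2.$$

Since $d\le\beta$ and $\Lambda s\le C\beta$, the left-hand side of (7) is at most

$$\begin{aligned}m(y)+C\Lambda s-\frac{c\Lambda^2}\beta\|z\|^2&\le m(y)+C\alpha\lambda-\big(c\alpha^{-2}-C\alpha\big)\lambda\frac{\|z\|^2}{\delta^2}\\&\le m(y)+\frac\lambda8-\lambda\frac{\|z\|^2}{\delta^2}\end{aligned}$$

for small $\alpha$. If $\|z\|\ge\delta$, then (7) follows from $m\le\lambda/4$. Otherwise $\|x_0-y\|\le3\alpha^2\theta$. For small $\alpha$, the hypothesis $f(x_0)>3\theta$ then gives $f(y)\ge2\theta$, and (7) follows from $m(y)\le-\lambda/4$. ∎

## C Proof of Lemma 3.5

### C.1 The Lyapunov Function and the Reflection Step

Fix $\alpha$ as in Lemma 3.7, with $\alpha^2\le r$. Let $\delta_0=\min\{\theta,\sqrt{\lambda/\beta}\}=\delta/\alpha^2$. Each ratio in the left column below is at most $C/L$. This follows from its factorization, using (6), $\lambda\le C\beta$ and $\eta\le\lambda/\beta$.

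| Ratio | If $\delta_0=\theta$ | If $\delta_0=\sqrt{\lambda/\beta}$ |
|---|---|---|
| $\dfrac\eta{\delta_0}$ | $\dfrac\lambda\beta\cdot\dfrac{\beta\eta}{\lambda\theta}$ | $\sqrt{\dfrac\lambda\beta}\cdot\dfrac{\beta\eta}\lambda$ |
| $\dfrac{d\eta}{\beta\delta_0^2}$ | $\dfrac d{\beta\theta}\cdot\dfrac\eta\theta$ | $\sqrt\eta\cdot\dfrac{d\sqrt\eta}\lambda$ |
| $\dfrac{d^4\eta^2}{\lambda\beta^3\delta_0^6}$ | $\Big(\dfrac d{\beta\theta}\Big)^4\cdot\dfrac{\beta\eta}{\lambda\theta}\cdot\dfrac\eta\theta$ | $\Big(\dfrac{d\sqrt\eta}\lambda\Big)^4$ |

Put $\ell=\delta/(4\sqrt d)$. For large $L$ it follows that

$$G\eta+\sigma\sqrt d\le\frac\delta8,\qquad\frac{d\sigma^4}{\ell^6}\le\frac C{\alpha^{12}L}\,\beta\lambda. \tag{13}$$

In particular $\sigma\le\ell/2$. Each step before reflection is shorter than $r$, so RGLD is well defined.

Let $\kappa=1/(\beta\theta)$, which is at most $1/8$ by (6). Let $U$ be independent of the noise, with independent coordinates of density $\gamma(v)\propto(1-v^2/\ell^2)_+^6$. Then $\|U\|\le\delta/4$. Define

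$$H=e^{\kappa g},\qquad u(x)=\mathbb E\,H(x+U).$$

Lemma 3.7 gives $1\le u\le e^{C_1/\theta}$ on $K$.

The function $g$ is locally Lipschitz, and $\nabla g(x)=\nabla\psi(x)$ wherever $g$ is differentiable. Properties 1 and 2 therefore hold for $\nabla g$ almost everywhere. By Property 1 and $\kappa\beta\delta\le1$,

$$\sup_{B(x_0,\delta)}H\le C\inf_{B(x_0,\delta)}H\qquad(x_0\in K). \tag{14}$$

Suppose $X'_{k+1}\notin K$ and let $\bar x=\mathcal P_K(X'_{k+1})$. Reflection moves $X'_{k+1}$ in the direction $-n(\bar x)$, along a segment within distance $\delta/8$ of $\bar x$. Property 2, applied with $x_0=\bar x$ and averaged over $U$, gives $\langle\nabla u,n(\bar x)\rangle\ge0$ on this segment. Hence in all cases

$$u(X_{k+1})\le u(X'_{k+1}). \tag{15}$$

The same holds for projection, which justifies Remark 3.4.

### C.2 The Noisy Gradient Step

We interpolate one Rademacher step and show that it solves the heat equation up to a small flux. For $t\in(0,1]$ put $\rho=\sigma\sqrt t$. Each coordinate of $U+\rho\xi_1$ has density $q_t(v)=\frac12(\gamma(v+\rho)+\gamma(v-\rho))$. Direct differentiation gives

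$$\partial_tq_t=\frac\eta\beta\,(q_t''-j_t'),\qquad j_t(v)=\frac{\gamma'(v+\rho)+\gamma'(v-\rho)}2-\frac1{2\rho}\int_{v-\rho}^{v+\rho}\gamma'.$$

Thus $j_t$ is the error of the trapezoidal rule for the mean of $\gamma'$. Our kernel satisfies $|\gamma'''|^2\le C\ell^{-7}\gamma$, so

$$j_t(v)^2\le C\sigma^4\max_{[v-\rho,v+\rho]}|\gamma'''|^2\le C\sigma^4\ell^{-7}\max_{[v-\rho,v+\rho]}\gamma\le C\sigma^4\ell^{-7}q_t(v).$$

For the last inequality, the maximum is attained at an endpoint unless the interval contains $0$. In that case one endpoint lies within $\ell/2$ of $0$, where $\gamma\ge(3/4)^6\gamma(0)$. Since $q_t$ is supported in an interval of length $3\ell$, we obtain $\int j_t^2/q_t\le C\sigma^4/\ell^6$, with the convention $0/0=0$.

Now fix $x_0\in K$ with $f(x_0)>3\theta$. Let $p_t$ be the density of $x_0-t\eta\nabla f(x_0)+U+\rho\xi_1$. It is a product of translates of $q_t$, and by (13) it has compact support in $B(x_0,\delta)$. Define the vector field $J_t$ by letting its $i$-th component be the same product with the $i$-th factor replaced by the corresponding translate of $j_t$. Then

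$$\partial_tp_t=\eta\langle\nabla f(x_0),\nabla p_t\rangle+\frac\eta\beta\big(\Delta p_t-\operatorname{div}J_t\big),\qquad\int\frac{\|J_t\|^2}{p_t}\le\frac{Cd\sigma^4}{\ell^6}. \tag{16}$$

We next integrate (7) against $p_t$. Let

$$\Delta_\varepsilon H(x)=\varepsilon^{-2}\sum_{i=1}^d\big(H(x+\varepsilon e_i)+H(x-\varepsilon e_i)-2H(x)\big).$$

Since $H$ is a minimum of functions that are locally bounded in $C^2$, these quotients are bounded above on $B(x_0,\delta)$, uniformly in $\varepsilon\le1$. Their upper limit as $\varepsilon\to0$ is at most $\Delta e^{\kappa\psi}(x)=\kappa H(\Delta\psi+\kappa\|\nabla\psi\|^2)(x)$. Fatou's lemma, (7) and $\kappa\le1/8$ therefore give

$$\int H\Delta p_t=\lim_{\varepsilon\to0}\int p_t\,\Delta_\varepsilon H\le\kappa\int Hp_t\Big(\beta\langle\nabla f(x_0),\nabla g\rangle-\frac18\|\nabla g\|^2-\frac{\beta\lambda}8\Big).$$

Combine this with (16) and integrate the first-order terms by parts. The drift terms cancel, and

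$$\begin{aligned}\frac d{dt}\int Hp_t&\le\frac{\kappa\eta}\beta\int H\Big(\langle\nabla g,J_t\rangle-\frac18\|\nabla g\|^2p_t-\frac{\beta\lambda}8p_t\Big)\\&\le\frac{\kappa\eta}\beta\int H\Big(\frac{2\|J_t\|^2}{p_t}-\frac{\beta\lambda}8p_t\Big)\\&\le-\frac{\kappa\lambda\eta}{16}\int Hp_t.\end{aligned}$$

The second line is Young's inequality. The third follows from (13), (14) and (16) once $L$ is large enough.

The function $t\mapsto\int Hp_t$ is continuous on $[0,1]$. It equals $u(x_0)$ at $t=0$ and $\mathbb E[u(X'_{k+1})\mid X_k=x_0]$ at $t=1$. Integrating the differential inequality and applying (15) proves the lemma. ∎
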